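# On the cost of the self-adaptive stepsize in Halpern-type algorithms for split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the self-adaptive stepsize slows down the Halpern-type algorithm for split feasibility problems. Consider the problem $Ax\in Q$, where $A$ is surjective, has rank at least three, and has condition number $\kappa$, and take the anchor weights $1/(n+2)$. With the stepsize $\|A\|^{-2}$, the error is $O(1/n)$. We prove that, with the self-adaptive stepsize and a constant relaxation parameter $\rho\in[4/3,4)$, the worst-case error has order $1/n$ if $\rho\kappa^2\le4$ and order $1/\sqrt n$ otherwise. If $\kappa^2>15$, then it has order $1/\sqrt n$ for every $\rho\in(0,4)$. We also determine when the self-adaptive step is nonexpansive for all $Q$, and we give explicit examples.

*2020 Mathematics Subject Classification.* Primary 47J25; Secondary 47H09, 65K10.

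*Keywords.* split feasibility problem, Halpern-type algorithm, self-adaptive stepsize, rate of convergence.

## 1. Introduction and preliminaries

Throughout, $A:H_1\to H_2$ is a nonzero bounded linear operator between real Hilbert spaces, and $f$ and $g$ are proper, lower semicontinuous, convex functions on $H_1$ and $H_2$. The *proximal split feasibility problem* [10] asks for a point of
$$\Omega=\arg\min f\cap A^{-1}(\arg\min g),$$
which we assume to be nonempty. For indicator functions it is the *split feasibility problem*.

Recall that the metric projection onto a nonempty closed convex set $Q$ is characterized by $P_Qx\in Q$ and
$$\langle x-P_Qx,\,y-P_Qx\rangle\le0\qquad(y\in Q).\tag{1.1}$$
Recall also that, for $\lambda>0$, both $\operatorname{prox}_{\lambda g}$ and $I-\operatorname{prox}_{\lambda g}$ are firmly nonexpansive.

Byrne's CQ algorithm [4] uses a stepsize computed from $\|A\|$. López et al. [9] replaced it by a self-adaptive one. For a constant relaxation parameter $\rho\in(0,4)$, put
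$$\omega=\frac\rho2,\qquad R(y)=\frac{\|A^*y\|^2}{\|y\|^2},\qquad \mu(y)=\frac{\omega}{R(y)},\qquad \Phi(y)=\mu(y)y,\qquad\Phi(0)=0.$$
The self-adaptive step is
$$Tx=x-A^*\Phi(r(x)),\qquad r(x)=(I-\operatorname{prox}_{\lambda g})Ax.\tag{1.2}$$
Witthayarat, Cho, and Cholamjiak [12] combined it with Halpern's anchoring [7]: given $x_0,u\in H_1$ and $\{\alpha_n\}\subset(0,1)$, set
$$x_{n+1}=\alpha_nu+(1-\alpha_n)\operatorname{prox}_{\lambda f}(Tx_n).\tag{1.3}$$
Their theorem states that $x_n\to z=P_\Omega u$ strongly if $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

Without the anchor, self-adaptive and constant stepsizes both give linear convergence under linear regularity (see [5], [11]). With the anchor, Barros et al. [2] recently obtained $\|x_n-z\|=O(\sqrt{\alpha_n})$ under linear regularity, for a large class of quasi-nonexpansive operators in finite dimensions, with $x_0=u$ and regular weights. This upper bound does not distinguish between the two stepsizes.

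Table 1 of [12], computed with $\rho=2$, shows a feature that is not discussed there. From $n=10$ on, the second coordinate of $Ax_n$ lies above its limit at the listed odd indices and below it at the even ones, by amounts comparable with $\alpha_n$. This does no harm in that example, whose solution is unique. But the anchor is needed when there are many solutions, and so we ask the following question.

*Can such an oscillation carry the iterates along the solution set, so that the self-adaptive algorithm converges at a slower order than the algorithm with a constant stepsize?*

We show that it can. When $f=0$, $g$ is an indicator function, $A$ is surjective of rank at least three, and $\alpha_n=1/(n+2)$, the worst-case number of iterations for accuracy $\varepsilon$ can rise from order $\varepsilon^{-1}$ to order $\varepsilon^{-2}$. For $\rho=2$, this happens exactly when the condition number of $A$ exceeds $\sqrt2$. Corollary 2.7 gives the general statement.

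Oscillations of unanchored gradient methods are well known (see Akaike [1] and, for Polyak's stepsize, He et al. [8]). Here the anchor keeps the oscillation at size $\alpha_n$, and the boundary of $Q$ converts it into a much larger drift. We shall use the following notation and lemma.

**Lemma 1.1.** *Put*
$$\pi_n=\prod_{k<n}(1-\alpha_k),\qquad\beta_n=\frac{\alpha_n}{\pi_{n+1}},\qquad\sigma_n=\pi_n\Big(1+\sum_{k<n}\beta_k^2\Big)^{1/2}.$$
*Then $\sigma_0=1$, $\sigma_{n+1}^2=(1-\alpha_n)^2\sigma_n^2+\alpha_n^2$, and $\sigma_n\ge(n+1)^{-1/2}$. If $\alpha_n=1/(n+2)$, then $\pi_n=1/(n+1)$, $\beta_n=1$, and $\sigma_n=(n+1)^{-1/2}$.*

*Proof.* Since $\beta_n=1/\pi_{n+1}-1/\pi_n$, we have $\pi_n(1+\sum_{k<n}\beta_k)=1$. The inequality follows from the Cauchy–Schwarz inequality, and the rest is direct. □

We write $a_n\asymp b_n$ if $a_n/b_n$ lies between two positive constants.

## 2. Main results

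We begin with an upper bound for the general problem. It is a nonasymptotic Hilbert space version of the estimate of [2] quoted above.

**Theorem 2.1.** *Let $B$ be the closed ball with center $z$ and radius $\max\{\|x_0-z\|,\|u-z\|\}$. Suppose that*
$$d(x,\Omega)\le\gamma\big(\|x-\operatorname{prox}_{\lambda f}x\|+\|r(x)\|/\|A\|\big)\qquad(x\in B).\tag{2.1}$$
*Then the sequence (1.3) satisfies $\|x_n-z\|\le\sigma_n\max\{\|x_0-z\|,c\|u-z\|\}$, where $c$ depends only on $\gamma$ and $\rho$.*

*Proof.* Let $x\in B$, $r=r(x)$, and $w=u-z$. Firm nonexpansiveness gives $\langle r,Ax-Az\rangle\ge\|r\|^2$. In particular, $A^*r\neq0$ unless $r=0$. Hence
$$\|Tx-z\|^2\le\|x-z\|^2-(2/\omega-1)\|x-Tx\|^2,\qquad\|x-Tx\|\ge\omega\|r\|/\|A\|.$$
Put $x'=\operatorname{prox}_{\lambda f}(Tx)$ and $E=\|x-Tx\|+\|Tx-x'\|$. Then
$$\|x'-z\|^2\le\|x-z\|^2-c_1E^2,\qquad c_1=\tfrac12\min\{1,2/\omega-1\},$$
so the iterates stay in $B$. Since $I-\operatorname{prox}_{\lambda f}$ is nonexpansive, $\|x-\operatorname{prox}_{\lambda f}x\|\le E$. By (1.1) and (2.1),
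$$\langle w,x'-z\rangle\le\|w\|\,d(x',\Omega)\le c_2\|w\|E,\qquad c_2=1+\gamma(1+1/\omega).$$
Taking $x=x_n$, we obtain
$$\begin{aligned}\|x_{n+1}-z\|^2&\le(1-\alpha_n)^2\big(\|x_n-z\|^2-c_1E^2\big)+2\alpha_n(1-\alpha_n)c_2\|w\|E+\alpha_n^2\|w\|^2\\&\le(1-\alpha_n)^2\|x_n-z\|^2+(1+c_2^2/c_1)\alpha_n^2\|w\|^2.\end{aligned}$$
Now apply Lemma 1.1. □

From now on, we work under the following assumption.

**(A)** $f=0$, $g$ is the indicator function of a nonempty closed convex set $Q$, and $A$ is surjective.

Thus $\Omega=A^{-1}(Q)$ and $r(x)=(I-P_Q)Ax$. We put
$$M=AA^*,\qquad m=\inf_{\|y\|=1}\|A^*y\|>0,\qquad\kappa=\|A\|/m.$$
Condition (2.1) holds with $\gamma=\kappa$. The function $\mu$ takes its values in $[\omega/\|A\|^2,\omega/m^2]$, and we assign to $\mu(0)$ any value in this interval. The map $\Phi$ is Lipschitz, being homogeneous and smooth off $0$ with bounded derivative. For a finite-dimensional subspace $V\subset H_2$, we write $M_V=P_VM|_V$.

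The operator $T$ is a relaxed subgradient projector. Bauschke et al. [3] studied the nonexpansiveness of subgradient projectors and gave a test on the real line. For (1.2), there is an exact criterion in every dimension. Define
$$\rho^*(\kappa)=\begin{cases}4/\kappa^2&\text{if }\kappa^2\le3,\\[2pt]3-\frac12(\kappa^2+\kappa^{-2})&\text{if }\kappa^2\ge3.\end{cases}$$
This function is continuous and decreasing, and it vanishes at $\kappa=1+\sqrt2$.

**Theorem 2.2.** *Assume (A). Then $T$ is nonexpansive for every $Q$ if and only if $\rho\le\rho^*(\kappa)$.*

*Proof.* Let $s=\Phi(r(x))$ and $s'=\Phi(r(x'))$. These are nonnegative multiples of $r(x)$ and $r(x')$, so (1.1) gives $\langle s-s',P_QAx-P_QAx'\rangle\ge0$. Put $G(s)=2R(s)s-\omega Ms$ and $G(0)=0$. Since $r(x)=R(s)s/\omega$, we obtain
$$\|Tx-Tx'\|^2\le\|x-x'\|^2-\omega^{-1}\langle s-s',G(s)-G(s')\rangle.$$
For $Q=\{0\}$, equality holds and $s,s'$ range over all of $H_2$. Hence $T$ is nonexpansive for every $Q$ if and only if $G$ is monotone. The case $\dim H_2=1$ is trivial. Otherwise, monotonicity means that $\langle G'(s)v,v\rangle\ge0$ for all unit vectors $s$ and all $v$.

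Write $v=\xi s+\eta t$ with a unit vector $t\perp s$. Put $R=R(s)$, $\tilde R=R(t)$, and $b=\langle Ms,t\rangle$. Since $\nabla R(s)=2(Ms-Rs)$,
$$\langle G'(s)v,v\rangle=(2-\omega)(R\xi^2+2b\xi\eta)+(2R-\omega\tilde R)\eta^2.$$
This form is nonnegative exactly when $R(2R-\omega\tilde R)\ge(2-\omega)b^2$.

Let $V=\operatorname{span}\{s,t\}$, and rescale so that $M_V$ has eigenvalues $1$ and $K\ge1$. Then $\tilde R=1+K-R$ and $b^2=R\tilde R-K$, and the condition becomes
$$4R^2-2(1+K)R+(2-\omega)K\ge0.$$
As $s$ turns in $V$, the number $R$ covers $[1,K]$. The left-hand side is smallest at $R=\max\{1,(1+K)/4\}$, where it is nonnegative if and only if $\rho\le\rho^*(\sqrt K)$. The supremum of $K$ over all planes $V$ is $\kappa^2$. This completes the proof. □

Nonexpansiveness gives a better rate than Theorem 2.1. The proof adapts the source condition argument of Tikhonov regularization (see [6]).

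**Theorem 2.3.** *Assume (A), and let $1/\alpha_{n+1}\le1/\alpha_n+1$ for all $n$. If $\rho\le\rho^*(\kappa)$, then*
$$\|x_{n+1}-z\|\le\alpha_n\Big(\frac{1-\alpha_0}{\alpha_0}\|x_0-z\|+c\|u-z\|\Big)\tag{2.2}$$
*with $c=4\kappa/\rho$. If $\mu(\cdot)$ is replaced by the constant $\|A\|^{-2}$, then (2.2) holds for every $\kappa$, with $c=2\kappa^2$.*

*Proof.* In both cases $T$ is nonexpansive, by Theorem 2.2 or by the standard property of the CQ step. The vector $w=u-z$ is orthogonal to $\ker A$, so $w=A^*q$ for some $q$. Since $A(\Omega)=Q$, (1.1) gives $\langle q,y-Az\rangle\le0$ for $y\in Q$.

Put $p=A^*M^{-1}q/\mu(q)$. Then $\|p\|\le\|q\|/(m\mu(q))\le c\|w\|/2$. For $t\ge0$, we have $r(z+tp)=tq/\mu(q)$, and so $T(z+tp)=z+tp-tw$. The choice $t=\alpha_n/(1-\alpha_n)=\pi_n\beta_n$ gives
$$\alpha_nu+(1-\alpha_n)T(z+\pi_n\beta_np)=z+\pi_{n+1}\beta_np.$$
Subtract this from (1.3), and put $y_n=(x_n-z)/\pi_n$. It follows that
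$$\|y_{n+1}-\beta_np\|\le\|y_n-\beta_np\|.$$
The hypothesis on $\{\alpha_n\}$ says that $\{\beta_n\}$ is nondecreasing. By induction, $\|y_{n+1}-\beta_np\|\le\|y_0\|+\beta_n\|p\|$. Since $\pi_{n+1}=\alpha_n/\beta_n\le\alpha_n/\beta_0$, we obtain (2.2). □

We turn to lower bounds. If $Q$ is a cone, then $T$ is positively homogeneous, and $Y_n=Ax_n/\pi_n$ satisfies
$$Y_{n+1}=Y_n-M\Phi(r_n)+\beta_nAu,\qquad r_n=(I-P_Q)Y_n.\tag{2.3}$$
Our first lower bound shows that Theorem 2.1 can be attained, up to a constant, at every step of a single orbit.

**Theorem 2.4.** *Let $H_1=H_2=\mathbb R\oplus\ell^2$, $A(a,v)=(a,\kappa v)$, and $u=(1,0)$, where $\rho\kappa^2>4$. Suppose that $\alpha_n\to0$ and $\alpha_{n+1}/\alpha_n\to1$. Then there are a closed convex cone $Q$ and a point $x_0$ such that $z=0$ and*
$$\|x_n-z\|\asymp\sigma_n\ge(n+1)^{-1/2}.$$

*Proof.* Put $K=\kappa^2$ and $\tau=\omega K-1>1$. Fix a small $\eta>0$, depending only on $\omega$ and $\tau$, with $|1-\omega|<1-\eta$. Since $\beta_{n+1}/\beta_n\to1$, we can choose $n_0$ so that $\tilde\beta_n=\beta_{\max\{n,n_0\}}$ satisfies $|\tilde\beta_{n+1}/\tilde\beta_n-1|\le\eta$ for all $n$.

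Consider the recursion $a^0_{n+1}=(1-\omega)a_n^0+\beta_n$, and choose $a_0^0$ so that no term vanishes. This excludes at most countably many values. Since $|1-\omega|<1$, we have $a_n^0/\beta_n\to1/\omega$, and hence $|a_n^0|\asymp\tilde\beta_n$.

For $\varepsilon>0$, put $a_0=a_0^0$ and
$$b_n=\varepsilon\tilde\beta_n,\qquad\mu_n=\omega\frac{a_n^2+b_n^2}{a_n^2+Kb_n^2},\qquad a_{n+1}=(1-\mu_n)a_n+\beta_n.$$
We have $0\le(\omega-\mu_n)|a_n|\le\kappa b_n$. By induction,
$$|a_n-a_n^0|\le\frac{\kappa\varepsilon\tilde\beta_n}{1-\eta-|1-\omega|}.$$
Thus $b_n/|a_n|\to0$ uniformly in $n$ as $\varepsilon\to0$. Fix $\varepsilon$ so that $\tau_n=K\mu_n-1$ satisfies $|\tau_n-\tau|\le\eta$ for all $n$.

Put $\Delta_n=\tau_n^2b_n^2-b_{n+1}^2$. Then $\Delta_n/b_n^2=\tau^2-1+O(\eta)$. If $\eta$ was chosen small enough, then $1+\eta<\tau-\eta$ and
$$\Delta_n\ge\tfrac12(\tau^2-1)b_n^2,\qquad\Delta_{n+1}\le\tau_{n+1}\Delta_n.\tag{2.4}$$
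With the standard basis $\{e_j\}_{j\ge0}$ of $\ell^2$, define
$$v_n=\sum_{j\ge n}\frac{(-1)^{j-n+1}\sqrt{\Delta_j}}{\tau_n\cdots\tau_j}e_j,\qquad k_n=\sum_{j<n}\sqrt{\Delta_j}\,e_j.$$
The series for $\|v_n\|^2$ telescopes to $b_n^2$, and
$$k_n-\tau_nv_n=k_{n+1}+v_{n+1}.\tag{2.5}$$
Clearly $\langle k_n,v_i\rangle=0$ for $i\ge n$. For $i<n$,
$$\langle k_n,v_i\rangle=\sum_{j=i}^{n-1}\frac{(-1)^{j-i+1}\Delta_j}{\tau_i\cdots\tau_j}\le0,$$
because the terms alternate in sign, the first is negative, and their moduli are nonincreasing by (2.4). Hence $k_n$ belongs to the cone
$$Q'=\{y\in\ell^2:\langle y,v_i\rangle\le0\text{ for all }i\},$$
and $P_{Q'}(k_n+v_n)=k_n$ by (1.1).

Take $Q=\{0\}\times Q'$ and $Ax_0=(a_0,v_0)$. Then $z=0$. If $Y_n=(a_n,k_n+v_n)$, then $r_n=(a_n,v_n)$ and $\mu(r_n)=\mu_n$. By (2.3) and (2.5), $Y_{n+1}=(a_{n+1},k_{n+1}+v_{n+1})$. So this formula holds for all $n$, and
$$\|Y_n\|^2\ge b_n^2+\sum_{j<n}\Delta_j\ge c\Big(1+\sum_{j<n}\beta_j^2\Big)$$
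for some $c>0$. This gives the lower bound, and Theorem 2.1 gives the upper bound. □

Next we show that the loss requires neither a special operator nor infinitely many dimensions. We first find a robust oscillation in a plane.

**Lemma 2.5.** *Let $A$ be surjective and $\dim H_2\ge3$. Suppose that $\rho\kappa^2>4$ or $\kappa^2>15$. Then there are a plane $V\subset H_2$, a unit vector $q\in V$, and a nonempty compact set $D\subset V$ such that*
$$F(r)=r-M_V\Phi(r)+M_Vq$$
*maps $D$ into its interior in $V$, and the fixed point $r^*=q/\mu(q)$ of $F$ is not in $D$.*

*Proof.* Every $K\in(1,\kappa^2)$ is the ratio of the eigenvalues of $M_V$ for some plane $V$. Indeed, some plane has a ratio larger than $K$. Let $W$ be a three-dimensional space containing it. The middle eigenvector of $M_W$, together with a combination of the other two having the same Rayleigh quotient, spans a plane with ratio $1$. Since the set of planes in $W$ is connected, the claim follows.

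Multiplying $M_V$ by a constant conjugates $F$ by a dilation. So we may use coordinates $r=(a,b)$ in which $M_V=\operatorname{diag}(1,K)$.

*Case 1: $\omega\kappa^2>2$.* Take $K$ slightly larger than $2/\omega$, and $q=(1,0)$. Then
$$F(a,b)=\big((1-\mu)a+1,\,(1-K\mu)b\big),\qquad\mu=\omega\frac{a^2+b^2}{a^2+Kb^2}.$$
Put $a_*=K/2$. Since $\omega/K<2/K<\omega$, there is a unique $b_*>0$ with $\mu(a_*,b_*)=2/K$. The reflection $\Sigma(a,b)=(a,-b)$ commutes with $F$, and $\Sigma F$ fixes $(a_*,b_*)$. In the coordinates $(a/a_*,b/b_*)$, its Jacobian there is $I-J$, where
$$J=\begin{pmatrix}2/K+\nu&-\nu\\-K\nu&K\nu\end{pmatrix},\qquad\nu=\frac{2\omega(K-1)a_*^2b_*^2}{(a_*^2+Kb_*^2)^2}.\tag{2.6}$$
The eigenvalues of $J$ are real and positive, since its off-diagonal entries have the same sign, its trace is positive, and $\det J=2\nu>0$. As $K\downarrow2/\omega$, we have $b_*\to0$ and $\operatorname{tr}J\to\omega<2$. Thus we can fix $K$ so that $I-J$ has spectral radius less than $1$.

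In a suitable norm, $\Sigma F$ then maps every small closed ball $B$ about $(a_*,b_*)$ into its interior. The set $D=B\cup\Sigma B$ has the required properties.

*Case 2: $\kappa^2>15$ and $\omega\kappa^2\le2$.* Here $\omega<2/15$. Take $K=15$ and $q=(\sqrt{11},\sqrt3)/\sqrt{14}$, so that $R(q)=4$. In a suitable orthonormal basis beginning with $q$,
$$M_V=\begin{pmatrix}4&\sqrt{33}\\\sqrt{33}&12\end{pmatrix},\qquad(\Phi|_V)'(r^*)=\frac\omega4\begin{pmatrix}1&-\sqrt{33}/2\\0&1\end{pmatrix}.$$
Their product has trace $-\omega/8$ and determinant $15\omega^2/16$, so its eigenvalues have negative real parts. Hence both eigenvalues of $F'(r^*)$ have modulus greater than $1$. There are therefore a norm $|\cdot|$ and $\eta_0>0$ such that
$$|F(r)-r^*|>|r-r^*|\qquad\text{if }0<|r-r^*|<\eta_0.\tag{2.7}$$

We claim that $r^*$ is its own only preimage. Put $S=I-M_V\Phi$, and suppose that $S(a,b)=S(r^*)$. Comparing first coordinates gives $a>0$. With $t=b/a$, the slope of $S(a,b)$ is
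$$\psi(t)=t\,\frac{R-15\omega}{R-\omega},\qquad R=\frac{1+15t^2}{1+t^2}.$$
At $r^*$, we have $t=\sqrt{3/11}$, $R=4$, and $\psi>1/4$. Where $R\le15\omega<2$,
$$|\psi(t)|\le\sqrt{\frac{R-1}{13}}\cdot\frac{2-R}{13/15}\le\frac{15}{26\sqrt{13}}<\frac14.$$
Where $R>15\omega$, the function $\psi$ has the sign of $t$ and is strictly increasing for $t>0$. So $t=\sqrt{3/11}$, and homogeneity proves the claim.

Finally,
$$\langle M_V^{-1}Sr,Sr\rangle=\langle M_V^{-1}r,r\rangle-(2-\omega)\mu(r)\|r\|^2\le\Big(1-\frac{\omega(2-\omega)}{15}\Big)\langle M_V^{-1}r,r\rangle.$$
Hence $F$ maps a large ellipse $B=\{r:\langle M_V^{-1}r,r\rangle\le L\}$ into its interior. By the claim, $|F(r)-r^*|$ has a positive minimum $\eta_1$ on $\{r\in B:|r-r^*|\ge\eta_0\}$. In view of (2.7), we may take $D=\{r\in B:|r-r^*|\ge\eta\}$ with $0<\eta<\min\{\eta_0,\eta_1\}$. □

**Theorem 2.6.** *Under the hypotheses of Lemma 2.5, let $\alpha_n=1/(n+2)$. Then there are $u,x_0\in H_1$ and $c>0$ with the following property. For every $N\ge1$, there is a cone $Q$, defined by one linear equation and two linear inequalities, for which $z=0$ and $\|x_N-z\|\ge c/\sqrt N$.*

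*Proof.* Take $V,q,D,F$ from Lemma 2.5. Choose unit vectors $e\in V$ with $e\perp q$, and $d\perp V$. We first show that
$$\delta=\min_{r\in D}\big(|\langle r,e\rangle|+|\langle F(r),e\rangle|\big)>0.\tag{2.8}$$
Otherwise, $r=aq\in D$ and $F(r)=aq+(1-a\mu(q))M_Vq\in\mathbb Rq$ for some $a$. Since $r\ne r^*$, the vector $q$ is an eigenvector of $M_V$. Then $F^n(r)-r^*=(1-\omega)^n(r-r^*)\to0$, which contradicts $r^*\notin D$.

Put $W=V\oplus\mathbb Rd$ and $\ell=c_0M_W^{-1}d$, where $c_0>0$ is chosen so that $\langle\ell,d\rangle=1$. Let $C_0=\max_{r\in D}|\langle r,\ell\rangle|$. Take $u=A^*q$, and choose $x_0$ with $P_VAx_0\in D$ and $\langle Ax_0,\ell\rangle=C_0+1$. For a small $\varepsilon\in(0,1]$, define
$$Q=\{y:\langle y,q\rangle=0,\ |\langle y,e\rangle|\le\phi\langle y,d\rangle\},\qquad\phi=\varepsilon/\sqrt N.$$
Since $u\perp\Omega$, we have $z=0$. Below, $C$ and $C_1$ denote constants independent of $N$ and $\varepsilon$.

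In (2.3), we have $\beta_n=1$ and $Au=Mq$. Write
$$\bar Y_n=P_VY_n,\qquad\xi_n=\langle Y_n,e\rangle,\qquad t_n=\langle Y_n,d\rangle,\qquad L_n=\langle Y_n,\ell\rangle=t_n+\langle\bar Y_n,\ell\rangle.$$
If $t_n\ge0$, then projection onto a planar wedge gives
$$r_n=\langle Y_n,q\rangle q+\theta_n\big(\operatorname{sgn}(\xi_n)e-\phi d\big),\qquad\theta_n=\frac{(|\xi_n|-\phi t_n)_+}{1+\phi^2}.\tag{2.9}$$
Since $\langle Ms,\ell\rangle=c_0\langle s,d\rangle$ for $s\in W$, it follows that
$$L_{n+1}-L_n=c_0\mu(r_n)\phi\,\theta_n.\tag{2.10}$$

Put $C_1=c_0\omega m^{-2}\max_{r\in D}\|r\|$. We prove by induction that, for $n\le N$,
$$\bar Y_n\in D,\qquad L_0\le L_n\le L_0+C_1\phi n.\tag{2.11}$$
If (2.11) holds at $n$, then $t_n\ge1$ and $\phi t_n\le\phi(2C_0+1)+C_1\phi^2N\le C\varepsilon$. By (2.9), $\|r_n-\bar Y_n\|\le C\varepsilon$. Since $\Phi$ is Lipschitz,
$$\|\bar Y_{n+1}-F(\bar Y_n)\|\le C\varepsilon.\tag{2.12}$$
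The set $F(D)$ is a compact subset of the interior of $D$, so $\bar Y_{n+1}\in D$ if $\varepsilon$ is small. The bounds on $L_{n+1}$ follow from (2.10). This proves (2.11).

Now $\theta_n\ge|\xi_n|-C\varepsilon$ for $n\le N$. By (2.8) and (2.12), we can fix $\varepsilon$, independently of $N$, so that $\theta_n+\theta_{n+1}\ge\delta/2$ for $n<N$. Then (2.10) gives
$$L_N\ge1+\frac{c_0\omega\delta}{2\|A\|^2}\,\frac{\varepsilon}{\sqrt N}\Big\lfloor\frac N2\Big\rfloor\ge c'\sqrt N$$
with $c'>0$ independent of $N$. Since $L_N\le(N+1)\|\ell\|\|A\|\|x_N\|$, this completes the proof. □

For fixed $A$ and $\rho$, and for $\alpha_n=1/(n+2)$, let $\mathcal E_N$ be the supremum of $\|x_N-z\|$ over all $Q$, $u$, and $x_0$ with $\|u-z\|\le1$ and $\|x_0-z\|\le1$.

**Corollary 2.7.** *Assume (A), and let $\dim H_2\ge3$.*

1. *If $\rho\le\rho^*(\kappa)$, then $\mathcal E_N\asymp1/N$.*
2. *If $\rho\kappa^2>4$ or $\kappa^2>15$, then $\mathcal E_N\asymp1/\sqrt N$.*
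3. *With the constant stepsize $\|A\|^{-2}$, we have $\mathcal E_N\asymp1/N$ for every $\kappa$.*

*In particular, for $4/3\le\rho<4$, the self-adaptive algorithm has the same worst-case order as the algorithm with the constant stepsize if and only if $\rho\kappa^2\le4$.*

*Proof.* The upper bounds are Theorems 2.1 and 2.3. The lower bound in (2) follows from Theorem 2.6, after scaling $u$ and $x_0$. For the lower bounds in (1) and (3), take $Q=H_2$ and $u=0$, so that $x_N=x_0/(N+1)$. Finally, if $\rho\ge4/3$ and $\rho\kappa^2\le4$, then $\kappa^2\le3$, and hence $\rho\le\rho^*(\kappa)$. □

*Remark* 2.8. We add three comments on the scope of these results.

1. For the value $\rho=2$ used in [12], the threshold is $\kappa=\sqrt2$. The matrix of [12, Example 3.1] lies beyond it, since $AA^*$ has the diagonal entries $5$ and $26$.
2. Corollary 2.7 leaves open the region $3<\kappa^2\le15$, $\rho^*(\kappa)<\rho\le4/\kappa^2$, in which $\rho<4/3$. We do not know the order of $\mathcal E_N$ there.
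3. As in [12], the starting point is independent of the anchor. Our lower bounds use this freedom, and we make no claim for $x_0=u$.

## 3. Numerical examples

In this section, $\rho=2$ and $\alpha_n=1/(n+2)$. In the first example, both algorithms can be followed in closed form.

*Example* 3.1. On $\mathbb R\oplus\ell^2$, let $A(a,v)=(a,2v)$, $u=(1,0)$, and
$$Q=\Big\{(0,y):\sum_{j\ge i}(-1/2)^{j-i}y_j\ge0\text{ for all }i\ge0\Big\}.$$
Let $x_0=(4/3,v_0/2)$, where $v_0=\sqrt{2/3}\sum_{j\ge0}(-1/2)^{j+1}e_j$. The construction in Theorem 2.4 works with
$$a_n=4/3,\qquad b_n^2=2/9,\qquad\mu_n=3/4,\qquad\tau_n=2,\qquad\Delta_n=2/3.$$
Hence $z=0$, and the self-adaptive algorithm gives
$$\|x_n-z\|=\frac1{n+1}\sqrt{\frac{n+11}6}.$$
With the constant stepsize $1/4$, the second component vanishes after one step, and
$$\|x_n-z\|=\frac{4-\frac83(3/4)^n}{n+1}\qquad(n\ge1).$$

Table 1. Errors in Example 3.1, evaluated from these formulas

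| $n+1$ | self-adaptive stepsize | constant stepsize |
|---|---|---|
| $10^2$ | 4.28E−02 | 4.00E−02 |
| $10^4$ | 4.08E−03 | 4.00E−04 |
| $10^6$ | 4.08E−04 | 4.00E−06 |
| $10^8$ | 4.08E−05 | 4.00E−08 |

The self-adaptive stepsize equals $3/4$ at every step of this orbit. Thus replacing it by the minimum of all stepsizes computed so far does not remove the loss.

In Theorem 2.6, the cone depends on $N$. Our last example shows that every exponent in $(1/2,1)$ occurs for a single problem in $\mathbb R^4$.

*Example* 3.2. Fix $p>1$. Let $A(s_1,s_2,s_3,s_4)=(s_1,2s_2,s_2+s_3,s_4)$ and $u=(1,0,0,0)$. Let $Q$ be the closure of the convex cone
$$\{y\in\mathbb R^4:y_2=0,\ y_4>0,\ y_1\le-y_4|y_3/y_4|^p\}.$$
Then $z=0$. We show that, for all $x_0$ in a nonempty open set,
$$\|x_n-z\|\asymp n^{-p/(p+1)}.\tag{3.1}$$
By Theorem 2.3, the constant stepsize gives $O(1/n)$. For $p=2$, the set $Q$ is a rotated second-order cone, and the rate (3.1) is $n^{-2/3}$.

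Let $V$ be the plane of the first two coordinates, so that $M_V=\operatorname{diag}(1,4)$. In Case 1 of Lemma 2.5, we now have $(a_*,b_*)=(2,\sqrt2)$ and $\nu=1/3$. The matrix (2.6) has the eigenvalues $(13\pm\sqrt{73})/12\in(0,2)$. So we obtain a set $D=B\cup\Sigma B$ with $B\subset[1,3]\times[1,2]$, and $F$ maps each of the two pieces into the interior of the other.

Consider one step $y\mapsto y'$ of (2.3), and put $\zeta=y_3-y_2/2$. Suppose that
$$(y_1,y_2)\in D,\qquad|\zeta|\le2,\qquad y_4=t\ge t_0,\tag{3.2}$$
where $t_0$ is large. Let $k=P_Qy$, $r=y-k$, and $s=k_3/k_4$. Since $(0,0,0,t)\in Q$, we have $k=(0,0,0,t)+O(1)$, and so $s=O(1/t)$. Since $y_1>0$, the point $k$ satisfies $k_1=-k_4|s|^p$, and
$$r_2=y_2,\qquad(r_1,r_3,r_4)=r_1\big(1,\ p|s|^{p-1}\operatorname{sgn}s,\ -(p-1)|s|^p\big).$$
Here $r_1=y_1+O(t^{1-p})$. Hence $r=(y_1,y_2,0,0)+o(1)$ as $t_0\to\infty$, and $r_3$ has the same sign as $y_3=k_3+r_3$. By (2.3),
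$$(y_1',y_2')=F(y_1,y_2)+o(1),\qquad\zeta'=\zeta-\mu(r)r_3,\qquad t'=t+\mu(r)r_1(p-1)|s|^p.$$
If $|\zeta|>1$, then $y_3$ has the sign of $\zeta$, and so $|\zeta'|\le|\zeta|$. If $|\zeta|\le1$, then $|\zeta'|\le2$. Thus (3.2) persists.

Moreover, $y_2$ changes sign at every step and $|y_2|\ge1$. Hence $|y_3'-y_3|\ge1-o(1)$, and so $|k_3|+|k_3'|\ge1/2$. Therefore the fourth coordinate $t_n$ of $Y_n$ satisfies $t_{n+2}-t_n\asymp t_n^{-p}$, which gives $t_n\asymp n^{1/(p+1)}$. The other coordinates are bounded, and (3.1) follows for every $x_0$ such that $Ax_0$ satisfies (3.2).
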